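# Directed Cyclic Graphs, Conditional Independence, and the Dimension of the Error Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes proved that d-separation, in a cyclic or acyclic graph, identifies the conditional independence relations that a linear structural equation model has for all coefficients and all error distributions. This paper fixes the error distributions, which may be discrete, absolutely continuous or singular, and asks which relations hold for almost all coefficients. The answer is d-separation given an enlarged conditioning set, found by a minimum cut whose weights depend on the dimensions of the errors. The criterion is sound. It is complete when the errors have exponential moments and the enlarged set is unique. If no vertex has more than Δ children, it follows that such models are almost always faithful when the errors have dimension above (2Δ−1)/(2Δ+1), and this threshold is sharp. I also give an exact criterion for models that combine discrete errors with errors having positive densities.

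## 1. Introduction

Spirtes (1993, 1995) extended the d-separation theorem from recursive to non-recursive linear models; see also Koster (1996). Forré and Mooij (2017) and Bongers et al. (2021) placed the result in a general theory of cyclic models, assuming in the linear case that the errors have densities.

The completeness half of the theorem says that a d-connection produces dependence for *some* coefficients and *some* errors. Causal inference needs a stronger statement, namely that it produces dependence for almost all coefficients under the errors actually present. For Gaussian errors this holds because partial correlations vanish on algebraic sets (Spirtes, Glymour and Scheines 1993). Meek (1995) proved an analogue for multinomial networks. Boeken, Forré and Mooij (2024) treat acyclic networks of analytically parametrized exponential families, and also nonparametric classes in which the conditional distributions themselves vary. These results do not cover a linear model with arbitrary given errors. There the distribution need not be analytic in the coefficients, and conditional independence need not make a partial correlation vanish.

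For fixed errors d-separation can in fact give the wrong answer, because the conditioning variables may determine other variables. Geiger, Verma and Pearl (1990) dealt with deterministic equations by adding the determined variables to the conditioning set. Here every equation has an error term, and determination arises from errors of low dimension. I compute which variables are determined, and prove under the conditions below that nothing else creates extra independence for a set of coefficients of positive measure.

## 2. Linear Models with Fixed Errors

Let $G$ be a directed graph on a finite set $V$, with no edge from a vertex to itself. The **family** $\mathrm{Fam}(i)$ consists of $i$ and its parents. The set $\mathrm{An}(Z)$ of ancestors of $Z$ includes $Z$.

A **path** is a sequence of edges, of either orientation, that repeats no vertex. A **collider** is a vertex into which two edges of the path point. All other vertices of the path, *including its endpoints*, are **non-colliders**. A path **d-connects** given $Z$ if all its colliders are in $\mathrm{An}(Z)$ and none of its non-colliders is in $Z$. Disjoint sets $A,A'$ are **d-separated** given $Z$ if no such path joins them. This makes sense even if $Z$ meets $A\cup A'$.

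The model is
$$X=BX+\varepsilon ,$$
where $B_{ij}=0$ unless $j\to i$, the matrix $I-B$ is invertible, and the errors $\varepsilon_i$ are independent and non-constant. "Almost every $B$" refers to Lebesgue measure on the edge coefficients. The model is **faithful** if, for all disjoint $A,A',Z$, the relation $X_A\perp\!\!\!\perp X_{A'}\mid X_Z$ is equivalent to d-separation.

**Cyclic D-Separation Theorem** (Spirtes 1993): $A$ and $A'$ are d-separated given $Z$ if and only if $X_A\perp\!\!\!\perp X_{A'}\mid X_Z$ for all coefficients and all error distributions.

Spirtes works with errors that have densities and positive variances. Lemma 1 in the Appendix shows that these restrictions can be dropped.

An error with distribution $\mu$ has **dimension at least** $\delta$ if
$$\liminf_{r\to0}\frac{\log\mu[x-r,x+r]}{\log r}\ge\delta\quad\text{for $\mu$-almost every }x .$$
It has **dimension at most** $\delta$ if the corresponding upper limit is at most $\delta$ for $\mu$-almost every $x$, and **dimension** $\delta$ if both conditions hold. Every distribution with a density has dimension 1, every discrete distribution has dimension 0, and the Cantor distribution has dimension $\log2/\log3$.

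A variable $\eta$ has an **exponential moment** if $Ee^{c|\eta|}<\infty$ for some $c>0$.

## 3. Cyclic Graphs and Dimension Separation

Given numbers $\delta_i\in[0,1]$, define the **cost** of $W\subseteq V$ by
$$\varphi(W)=|W|-\sum_{i:\ \mathrm{Fam}(i)\subseteq W}(1-\delta_i).$$
Thus a member $i$ of $W$ costs $\delta_i$ if all its parents are in $W$, and costs 1 otherwise.

Minimize $\varphi(W)$ subject to $Z\subseteq W\subseteq\mathrm{An}(Z)$. Since $\varphi$ is submodular, the minimizers are closed under union and intersection. Let $Z^-$ be the smallest and $Z^+$ the largest. This is a selection problem in the sense of Rhys (1970), so both sets can be found by a minimum cut. We say there is a **tie** if $Z^-\ne Z^+$. A tie is possible only if some of the numbers $1-\delta_i$ sum to a positive integer.

**Dimension Separation Theorem 1:** Fix a (cyclic or acyclic) graph $G$ and the error distributions. For almost every $B$ the following hold for all disjoint $A,A',Z$.

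(a) Suppose each $\varepsilon_i$ has dimension at most $\delta_i$. Then $X_{Z^-}$ is almost surely a function of $X_Z$. If $A$ and $A'$ are d-separated given $Z^-$, then $X_A\perp\!\!\!\perp X_{A'}\mid X_Z$.

(b) Suppose each $\varepsilon_i$ has dimension at least $\delta_i$ and an exponential moment. If $X_A\perp\!\!\!\perp X_{A'}\mid X_Z$, then $A$ and $A'$ are d-separated given $Z^+$.

Hence, for errors with dimensions $\delta_i$ and exponential moments, and in the absence of a tie, conditional independence given $Z$ is equivalent to d-separation given $Z^-$.

When every $\delta_i=1$ we have $Z^-=Z^+=Z$. So any one choice of error densities with exponential moments, however irregular, gives a faithful model for almost all coefficients. This special case already strengthens the completeness half of Spirtes's theorem.

Part (b) rests on a result that makes no assumption about dimension.

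**Theorem 2:** Fix any errors with exponential moments. For almost every $B$, whenever $X_x\perp\!\!\!\perp X_y\mid X_Z$, every path that d-connects $x$ and $y$ given $Z$ has a non-collider $k\in\mathrm{An}(Z)$ such that the conditional distribution of $X_k$ given $X_Z$ has an atom with positive probability.

The Appendix contains the proofs. In outline, let $k$ and $k'$ be successive non-colliders on a d-connecting path. They occur in a common equation. Varying their two coefficients in that equation changes the conditioning information only through one statistic, of the form $b+s\xi+t\eta$. Lemma 5 uses this to pass conditional independence of $X_y$ from $X_k$ to $X_{k'}$, outside a null set of coefficients. At the end of the path, $X_y$ would be conditionally independent of itself. Lemmas 2 and 3 show that the variables in $Z^-$ are determined, and that those in $\mathrm{An}(Z)\setminus Z^+$ have no conditional atoms.

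Several tools are borrowed. Lemmas 3 and 4 use the averaging method of the projection theorems of Marstrand (1954) and Kaufman (1968). The minimum of $\varphi$ is a graphical counterpart of the formula of López and Moreira (2015) for the dimension of a projected Cartesian product. Lemma 2 adapts the covering argument for almost sure injectivity of linear maps (Wu and Verdú 2010; Barański, Gutman and Śpiewak 2020). Recovering a distribution from infinitely many projections by means of moments goes back to Rényi (1952). The main new step is Lemma 5.

## 4. Dimension and Faithfulness

Densities are not needed for faithfulness. How far one can go below dimension 1 depends on the number of children.

**Theorem 3:** Let $\Delta\ge1$ and $\delta^*=(2\Delta-1)/(2\Delta+1)$.

(a) Suppose no vertex of $G$ has more than $\Delta$ children, and all errors have exponential moments and dimension at least $\delta>\delta^*$. Then the model is faithful for almost every $B$.

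(b) There is a graph in which no vertex has more than $\Delta$ children such that, for any errors of dimension at most $\delta<\delta^*$, the model is unfaithful for almost every $B$.

Consider the graph $1\to3\rightleftarrows4\leftarrow2$ discussed by Spirtes, with bounded errors of common dimension $\delta$. Here $\Delta=1$, so the model is almost always faithful when $\delta>1/3$, for instance with Cantor errors. For $Z=\{1,3\}$ we have $\varphi(Z)=1+\delta$ and $\varphi(V)=4\delta$, and the two intermediate sets cost $1+2\delta$. If $\delta<1/3$, then $Z^-=V$. The adjacent variables $X_2$ and $X_4$ are then independent given $X_1,X_3$ for almost all coefficients.

## 5. Discrete and Continuous Errors

Dimension alone cannot decide a tie. Let $k$ be a root with children $x,y,z$, let $\varepsilon_k$ take the values 0 and 1, and let the other errors have densities. For $Z=\{z\}$ we have $Z^-=\{z\}$ and $Z^+=\{k,z\}$. If $\varepsilon_z$ is uniform on $[0,1]$ and $|B_{zk}|>1$, then $X_z$ determines $X_k$, and so $X_x\perp\!\!\!\perp X_y\mid X_z$. If the continuous errors are Gaussian, this relation almost always fails, by the following theorem.

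**Theorem 4:** Suppose every error has an exponential moment, and is either discrete ($\delta_i=0$) or has an almost everywhere positive density ($\delta_i=1$). Then for almost every $B$ and all disjoint $A,A',Z$, we have $X_A\perp\!\!\!\perp X_{A'}\mid X_Z$ if and only if $A$ and $A'$ are d-separated given $Z^-$.

This covers, for example, every combination of Bernoulli, Poisson, Gaussian, Laplace and logistic errors, whether or not there are ties.

## 6. Some Open Questions

1. Can the exponential moments be removed? The proofs use all moments, and the fact that they determine a distribution.

2. What decides a tie outside the setting of Theorem 4?

3. If an error mixes components of different dimensions, the two halves of Theorem 1 apply with different weights. Is there an exact criterion for such mixtures?

## Appendix

It is convenient to let the diagonal coefficients vary too. Write $MX=\varepsilon$, where $M$ is invertible, $M_{ij}$ is free for $j\in\mathrm{Fam}(i)$, and the other entries are zero. The map $(B,D)\mapsto(I-B)D$, with $D$ invertible and diagonal, is a diffeomorphism onto the set of such matrices with non-zero diagonal. The factor $D$ only rescales the variables. So it suffices to prove each assertion for almost every $M$.

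If $W$ contains its own ancestors, then $M$ is block triangular, $M_{WW}$ is invertible, and $M_{WW}X_W=\varepsilon_W$. In particular, $(M^{-1})_{jl}=0$ unless $l\in\mathrm{An}(j)$. Call $M$ **regular** if $(M^{-1})_{jl}\neq0$ whenever $l\in\mathrm{An}(j)$. Each such entry is a non-zero rational function, as one sees by retaining only the edges of a directed path from $l$ to $j$. Hence almost every $M$ is regular.

Conditional distributions and Lebesgue decompositions that depend on a parameter have jointly Borel versions, obtained as limits along dyadic partitions. These versions are understood when Fubini's theorem is applied.

We also use the following fact.

**(M)** Let $\eta$ have an exponential moment, let $H$ be bounded, and let $\lambda=E[H\mid\mathcal F]$. If $E[(H-\lambda)\eta^j\mid\mathcal F]=0$ for all $j\ge1$, then $E[H\mid\mathcal F,\eta]=\lambda$.

Indeed, for $F\in\mathcal F$, the Fourier transform of the signed measure $E[(H-\lambda)1_F;\ \eta\in\cdot\,]$ is analytic in a strip and vanishes to all orders at 0.

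**Lemma 1:** For any independent errors and every $M$, if $A$ and $A'$ are d-separated given $Z$, then $X_A\perp\!\!\!\perp X_{A'}\mid X_Z$.

*Proof.* We may assume that the three sets are disjoint and that $V=\mathrm{An}(A\cup A'\cup Z)$. By the graphical Lemmas 2 and 3 of Spirtes (1993), $V\setminus Z$ has a partition into $L_1\supseteq A$ and $L_2\supseteq A'$ such that no family meets both parts.

Let $I_1$ index the families that meet $L_1$, and let $I_2=V\setminus I_1$. For $j=1,2$,
$$\varepsilon_{I_j}=M_{I_jL_j}X_{L_j}+M_{I_jZ}X_Z .$$
The columns of $M$ indexed by $L_j$ vanish outside $I_j$. So $M_{I_jL_j}$ is injective, and $X_{L_j}$ is a function of $(\varepsilon_{I_j},X_Z)$.

Let $E_j$ be the range of $M_{I_jL_j}$. The linear map $\varepsilon\mapsto X_Z$ has kernel $E_1\oplus E_2$. Conditioning on $X_Z$ therefore amounts to conditioning on $\varepsilon_{I_1}$ modulo $E_1$ and on $\varepsilon_{I_2}$ modulo $E_2$. Two independent vectors remain independent given a function of each. ∴

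**Lemma 2:** If each $\varepsilon_i$ has dimension at most $\delta_i$, then for almost every $M$, $X_{Z^-}$ is almost surely a function of $X_Z$.

*Proof.* For non-empty $F\subseteq Z^-\setminus Z$, let $I(F)$ index the families that lie in $Z^-$ and meet $F$. Since $\varphi(Z^-\setminus F)>\varphi(Z^-)$, there is $\gamma>0$ such that for all these $F$,
$$\sum_{i\in I(F)}(1-\delta_i-\gamma)>|F|.\tag{1}$$
The distribution $\mu_i$ of $\varepsilon_i$ is carried by the union $K_i$ of the increasing closed sets
$$K_{i,N}=\{x:\ \mu_i[x-r,x+r]\ge r^{\delta_i+\gamma}/N\text{ for }0<r\le1\}.$$
At most $Nr^{-\delta_i-\gamma}$ disjoint intervals of radius $r$ can be centered in $K_{i,N}$. So its $r$-neighborhood has length $O(r^{1-\delta_i-\gamma})$.

Fix $e\in\mathbb R^V$. Call $M$ *bad for $e$* if, for some $e'\in\prod K_i$, the vector $d=M^{-1}(e'-e)$ vanishes on $Z$ but not on $Z^-$. In that case let $F=\{j\in Z^-:d_j\ne0\}$. For some integer $N$, the entries of $M$ are bounded by $N$, we have $1/N\le|d_j|\le N$ on $F$, and
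$$e_i+M_{iF}d_F\in K_{i,N}\qquad(i\in I(F)).$$

Fix $F$ and $N$, and take an $r$-net of $O(r^{-|F|})$ points among the vectors $d_F$ obeying these bounds. At some net point the displayed conditions hold to within $O(r)$. At a given net point, condition $i$ involves only row $i$, and confines it to a set of measure $O(r^{1-\delta_i-\gamma})$. By (1), the total measure tends to 0 with $r$. So the matrices bad for $e$ form a null set.

The set of bad pairs $(M,e)$ is σ-compact. By Fubini's theorem, for almost every $M$ there is a σ-compact subset of $\prod K_i$, of probability one, for none of whose points $M$ is bad. On this set $X_Z$ determines $X_{Z^-}$, and the resulting function is Borel because its graph is σ-compact. ∴

**Lemma 3:** Suppose each $\varepsilon_i$ has dimension at least $\delta_i$, and let $k\in\mathrm{An}(Z)\setminus Z^+$. For almost every $M$, the conditional distribution of $X_k$ given $X_Z$ is almost surely atomless.

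*Proof.* Assume $V=\mathrm{An}(Z)$, and put $W=Z^+$ and $L=V\setminus W$. A mixture of atomless distributions is atomless, so it suffices to condition on $X_W$.

Let $F_i=\mathrm{Fam}(i)\cap L$ and $I=\{i:F_i\ne\emptyset\}$. For non-empty $F\subseteq L$ we have $\varphi(W\cup F)>\varphi(W)$. So for small $\gamma>0$ the numbers $c_i=\min(1,1-\delta_i+\gamma)$ satisfy
$$\gamma+\sum_{i\in I:\ F_i\subseteq F}c_i<|F|.\tag{2}$$
The distribution $\mu_i$ is carried by the union over $N$ of the increasing sets
$$K_{i,N}=\{x:\ \mu_i[x-r,x+r]\le Nr^{1-c_i}\text{ for all }r>0\}.$$
Let $\nu_i$ be its restriction to $K_{i,N}$. Then $\nu_i$ gives an interval of length $r$ mass $O(r^{1-c_i})$. Define
$$J_{N,r}(M)=\int_{[-N,N]^L}|d_k|^{-\gamma}\prod_{i\in I}\frac{(\nu_i\otimes\nu_i)\{(e_i,e_i'):|e_i-e_i'-M_{iL}d|\le r\}}{r}\;\mathrm dd .$$

Integrate over $M$ in a bounded cube. The factors involve different rows. Put $a_i=\max_{j\in F_i}|d_j|$, and in row $i$ integrate first over an entry whose column attains this maximum. For given $e_i,e_i'$, the admissible values of that entry have measure $O(\min(r/a_i,1))$. There are none unless $|e_i-e_i'|=O(a_i+r)$. So factor $i$ contributes
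$$O\big(\min(1/a_i,1/r)\,(a_i+r)^{1-c_i}\big)=O(a_i^{-c_i}).$$

Thus the integral of $J_{N,r}$ is bounded, uniformly in $r$, by a constant times $\int|d_k|^{-\gamma}\prod_i a_i^{-c_i}\,\mathrm dd$. This is finite by power counting. On a sector $|d_1|\le\dots\le|d_{|L|}|$ the integrand is a monomial $\prod|d_j|^{-\alpha_j}$, and (2) gives $\alpha_1+\dots+\alpha_j<j$ for each $j$, so the successive integrals converge. By Fatou's lemma, almost every $M$ satisfies
$$\liminf_{r\to0}J_{N,r}(M)<\infty\quad\text{for every }N.\tag{3}$$

Fix such an $M$, and suppose conditional atoms occur with positive probability. Then $P(X_k=\Phi(X_W))>0$ for some Borel function $\Phi$. Fix a value of $\varepsilon_{V\setminus I}$ for which this probability remains positive.

Write $\varepsilon_I=z+M_{IL}w$, with $z$ orthogonal to the range of the injective matrix $M_{IL}$. Both $X_W$ and $X_L-w$ are affine functions of $z$. Hence, for some $N$, there is a compact set $\Omega\subseteq\prod_{i\in I}K_{i,N}$ of positive probability on which $w_k$ is a function of $z$. By compactness, points of $\Omega$ with $|z-z'|\le r$ satisfy $|w_k-w_k'|\le\omega(r)$, where $\omega(r)\to0$ as $r\to0$.

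Partition the range of $z$ on $\Omega$ into $O(r^{|L|-|I|})$ cells of diameter at most $r/2$. By the Cauchy–Schwarz inequality, the pairs in $\Omega^2$ with $|z-z'|\le r/2$ have measure at least a constant times $r^{|I|-|L|}$. For such a pair, every $d$ within distance $cr$ of $w-w'$ satisfies all the inequalities in $J_{N,r}$, where $c>0$ depends only on $M$. Enlarging $N$ so that these $d$ lie in the cube, we obtain
$$J_{N,r}(M)\ge\text{const}\cdot(\omega(r)+cr)^{-\gamma}\to\infty,$$
contrary to (3). ∴

**Lemma 4:** Let $\eta,b$ be any real random variables, and let $\nu_t$ be the distribution of $b+t\eta$. For almost every $t$, the conditional distribution of $\eta$ given $b+t\eta=u$ is a point mass for almost every $u$ with respect to the singular part of $\nu_t$.

*Proof.* Take an independent copy $(\eta',b')$. For $r=2^{-n}$, put
$$Q_r(t)=r^{-1}E\big[\min(|\eta-\eta'|,1);\ b+t\eta\text{ and }b'+t\eta'\text{ lie in one dyadic interval of length }r\big].$$
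If $\eta\ne\eta'$, the event occurs for a set of $t$ of length at most $2r/|\eta-\eta'|$. So $\int Q_r\,dt\le2$, and $\liminf Q_r(t)<\infty$ for almost every $t$.

Let $I_r(u)$ be the dyadic interval of length $r$ containing $u$. Then
$$Q_r(t)=\int r^{-1}\nu_t(I_r(u))\,g_r(u)\,\nu_t(du),$$
where $g_r(u)$ is the mean of $\min(|\eta-\eta'|,1)$ for two independent draws conditioned on $I_r(u)$. By martingale convergence, $g_r(u)$ tends $\nu_t$-almost everywhere to the corresponding mean $g(u)$ for draws conditioned on $u$. Almost everywhere on the singular part, $r^{-1}\nu_t(I_r(u))\to\infty$. Fatou's lemma forces $g=0$ there. ∴

**Lemma 5:** Let $\xi,\eta,b,H$ be real random variables, where $H$ is bounded and $\eta$ has an exponential moment. Put $S_{s,t}=b+s\xi+t\eta$ and $P_t=(\xi,b+t\eta)$. Let $\pi$ be the distribution of $\xi$, let $\mu_t$ be that of $P_t$, and let $m=\pi\otimes\text{Lebesgue}$. Suppose that
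$$E[H\mid\xi,S_{s,t}]=E[H\mid S_{s,t}]\tag{4}$$
for all $(s,t)$ in a Borel set $T$, and that one of the following holds:

(i) for each $(s,t)\in T$, the conditional distribution of $\xi$ given $S_{s,t}$ is almost surely atomless;

(ii) $\pi$ is not a point mass, and each $\mu_t$ is either singular or equivalent to $m$.

Then $E[H\mid\xi,\eta,b]=E[H\mid S_{s,t}]$ for almost every $(s,t)\in T$.

*Proof.* We may assume that $T$ is bounded, and consider only those $t$ whose section $T_t=\{s:(s,t)\in T\}$ has positive measure. Write $E[H\mid P_t]=\lambda_t(P_t)$. Since $P_t$ and $(\xi,S_{s,t})$ determine each other, by (4) and (M) it suffices to prove, for almost every such $t$, that
$$E[(H-\lambda_t(P_t))\eta^j\mid P_t]=0\qquad(j\ge1).\tag{5}$$

*Step 1: the singular part.* Decompose $\mu_t$ as $\rho_tm$ plus a measure singular to $m$. Apply Lemma 4 conditionally on $\xi$. It shows that for almost every $t$, $\eta$ is a function of $P_t$ on the singular part, so (5) holds there. Keep only these $t$.

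Let $e_j$ be the product of $\rho_t$ and the left side of (5), viewed as a function on the plane. It is $m$-integrable and vanishes where $\rho_t$ does. We must show that $e_j=0$ almost everywhere.

In case (ii) we may now assume that $\mu_t$ is equivalent to $m$, so that $S_{s,t}$ has a density. In case (i), $\pi$ is atomless, and Lemma 4 applied to the pair $(\xi,b+t\eta)$ shows that $S_{s,t}$ has a density for almost every $s\in T_t$.

*Step 2: cones.* For a point $p=(x,u)$ of the plane, let
$$\Gamma_t(p)=\{(x',\,u+s(x-x')):\ x'\ne x,\ s\in T_t\}.$$
We claim that for $\mu_t$-almost every $p$,
$$\lambda_t=\lambda_t(p)\quad\rho_tm\text{-almost everywhere on }\Gamma_t(p).\tag{6}$$

Fix $s\in T_t$ such that $S_{s,t}$ has a density. By (4), there is a function $\Lambda$ with $\lambda_t(x,u)=\Lambda(u+sx)$ for $\mu_t$-almost every $(x,u)$. So for Lebesgue-almost every $v$ and $\pi$-almost every $x'$,
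$$\rho_t(x',v-sx')\,\big(\lambda_t(x',v-sx')-\Lambda(v)\big)=0 .$$
Because $S_{s,t}$ has a density, we may substitute $v=u+sx$ and $\Lambda(v)=\lambda_t(p)$ for $\mu_t$-almost every $p$. Fubini's theorem and the change of variable $s\mapsto u+s(x-x')$ now give (6).

*Step 3: cones with positive mass.* Let $O_t=\{p:\int_{\Gamma_t(p)}\rho_t\,dm>0\}$. We claim that for $\pi$-almost every $x$:

(α) $(x,u)\in O_t$ for almost every $u$ with $\rho_t(x,u)>0$;

(β) if $\rho_t(x,\cdot)>0$ almost everywhere on an open interval $J$, then $\{x\}\times\bar J\subseteq O_t$.

In case (ii), $O_t$ is the whole plane. So assume (i).

For each $s$, the image of $\rho_tm$ under $(x,u)\mapsto u+sx$ has density $v\mapsto\int\rho_t(x',v-sx')\,\pi(dx')$. This density is positive at $v=u+sx$ for $\rho_tm$-almost every $(x,u)$. Integrating over $s\in T_t$ and using $\pi\{x\}=0$ proves (α).

For (β), choose $s_0$ such that $T_t$ has positive measure on each side of $s_0$, and put $h(x,u)=u+s_0x$. Fix $\kappa>0$ and a square $Q$. Let $Y$ consist of the points $(x,u)\in Q\setminus O_t$ such that $\rho_t(x,\cdot)>0$ almost everywhere on $(u-\kappa,u)$.

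Suppose $p=(x,u)$ and $p'=(x',u')$ are in $Y$, with $x'\ne x$ and $h(p')\ge h(p)$. Then
$$u'-\big(u+s(x-x')\big)=h(p')-h(p)+(s-s_0)(x'-x).$$
If $Q$ is small enough in terms of $\kappa$ and $T$, this lies in $(0,\kappa)$ for all $s\in T_t$ on one side of $s_0$. So $\rho_t(x',\cdot)$ has positive integral over the section of $\Gamma_t(p)$ at $x'$. Since $p\notin O_t$, such $x'$ lie in a $\pi$-null set. As $\pi\{x\}=0$, the points of $Y$ with $h\ge h(p)$ therefore project into a $\pi$-null set.

Countably many choices of $p$ account for all of $Y$, so $Y$ projects into a $\pi$-null set. The same argument, with inequalities reversed, applies to intervals $(u,u+\kappa)$. Taking countably many $\kappa$ and $Q$ proves (β).

*Step 4: local constancy.* By Lusin's theorem, it suffices to treat $t$ in a compact set $\mathcal T$ of retained values on which the maps $t\mapsto\rho_t\in L^1(m)$ and $t\mapsto1_{T_t}\in L^1(\mathbb R)$ are continuous. After removing a countable set, we may assume that $\mathcal T$ has no isolated points.

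Let $t\in\mathcal T$ and $p_0\in O_t$. There is an open rectangle $N\ni p_0$ such that
$$\int_{\Gamma_{t'}(p)\cap\Gamma_{t'}(p')}\rho_{t'}\,dm>0$$
for all $p,p'\in N$ and all $t'\in\mathcal T$ near $t$.

Otherwise the integral would vanish along sequences $t_n\to t$ and $p_n,p_n'\to p_0$. Replacing $\rho_{t_n}$ by $\rho_t$ changes it by $o(1)$. On every vertical line that misses $p_0$, the sections of both cones converge in measure to the section of $\Gamma_t(p_0)$. Fatou's lemma would then give $p_0\notin O_t$.

By (6), it follows that for each $t'\in\mathcal T$ near $t$, including $t$ itself, $\lambda_{t'}$ equals a constant $c(t')$ at $\mu_{t'}$-almost every point of $N$.

*Step 5: differentiation in $t$.* We prove (5) for all $t\in\mathcal T$ by induction on $j$. The case $j=0$ is the definition of $\lambda_t$. Assume the case $j-1$.

Take $t$ and $N$ as in Step 4, with $\mu_t(N)>0$, and take $t_n\to t$ in $\mathcal T\setminus\{t\}$. For $g\in C_c^\infty(N)$ and large $n$, the induction hypothesis at $t_n$ and at $t$ gives
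$$E\big[(H-c(t))\,\eta^{j-1}\big(g(P_{t_n})-g(P_t)\big)\big]=\big(c(t_n)-c(t)\big)\,E\big[\eta^{j-1}g(P_{t_n})\big].$$
Divide by $t_n-t$. By dominated convergence and Step 1, the left side tends to $\int e_j\,\partial_ug\,dm$.

For $j=1$, choosing $g$ with $Eg(P_t)>0$ shows that $(c(t_n)-c(t))/(t_n-t)$ has a finite limit $D_N$. Hence
$$\int e_j\,\partial_ug\,dm=D_N\int g\,d\mu_t\qquad(g\in C_c^\infty(N)).\tag{7}$$
For $j\ge2$ we already know that $e_1=0$, and so $D_N=0$. The same passage to the limit then gives (7), with both sides zero. If $\mu_t(N)=0$, then (7) holds trivially with $D_N=0$.

Cover $O_t$ by countably many such rectangles, and test (7) on product functions. For $\pi$-almost every $x$, the distributional derivative of $e_j(x,\cdot)$ on the section of each rectangle $N$ is $-D_N\,\mu_t(\cdot\mid x)$. In particular, $e_j(x,\cdot)$ agrees almost everywhere on that section with a monotone function. Fix such an $x$ for which (α) and (β) hold and $e_j(x,\cdot)$ is integrable.

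Suppose $e_j(x,\cdot)$ is not almost everywhere zero. By (α) and local monotonicity, it is almost everywhere non-zero on some open interval. Let $J$ be the largest open interval containing this one on which $\rho_t(x,\cdot)>0$ almost everywhere.

By (β), the sections of the rectangles cover $\bar J$. Two sections that overlap inside $J$ have the same constant $D_N$, because their overlap has positive $\mu_t(\cdot\mid x)$-measure. As $J$ is connected, all sections meeting $\bar J$ have the same constant. So $e_j(x,\cdot)$ has a monotone version on an open interval containing $\bar J$.

Immediately beyond a finite endpoint of $J$, maximality provides a set of positive measure on which $\rho_t(x,\cdot)$, and hence $e_j(x,\cdot)$, vanishes. At an infinite end, the monotone integrable function tends to 0. It therefore vanishes throughout $J$, a contradiction. Thus $e_j=0$, which completes the induction. ∴

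Successive non-colliders $k,k'$ on a path lie in a common family $\mathrm{Fam}(l)$. If they are neighbors on the path, $l$ is the head of the edge between them. Otherwise $l$ is the collider between them.

**Lemma 6:** Let the errors have exponential moments, and fix a path that d-connects $x$ and $y$ given $Z$. Let $\mathcal E$ be a Borel set of regular matrices, for each of which $X_x\perp\!\!\!\perp X_y\mid X_Z$. Consider the conditional distributions of $X_k$ given $X_Z$, for $M\in\mathcal E$ and non-colliders $k\in\mathrm{An}(Z)$. Suppose that either

(i) they are all almost surely atomless, or

(ii) they are all almost surely not point masses, and each error is discrete or has an almost everywhere positive density.

Then $\mathcal E$ is a null set.

*Proof.* For $M\in\mathcal E$, no non-collider variable $X_k$ is a function of $X_Z$. For $k\in\mathrm{An}(Z)$ this is assumed. For any other $k$, the non-constant error $\varepsilon_k$ enters $X_k$ with a non-zero coefficient and does not enter $X_Z$.

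We show, for each non-collider $k$ in order from $x$ to $y$, that
$$X_k\perp\!\!\!\perp X_y\mid X_Z\tag{8}$$
for almost every $M\in\mathcal E$. For $k=x$ this is the hypothesis. For $k=y$ it makes $X_y$ a function of $X_Z$, so that $\mathcal E$ must be null.

Assume the claim for $k$. Let $k'$ be the next non-collider, and let $l$ be as above. Given $M^0\in\mathcal E$, subtract $s$ from its entry $(l,k)$ and $t$ from its entry $(l,k')$ to obtain $M$. Let $X^0=(M^0)^{-1}\varepsilon$, and let $v$ be column $l$ of $(M^0)^{-1}$. Then $M$ is invertible exactly when $\theta=1-sv_k-tv_{k'}\ne0$, and in that case
$$X=X^0+(sX_k+tX_{k'})\,v.\tag{9}$$

*Case 1: $l\in\mathrm{An}(Z)$.* Then $k\in\mathrm{An}(Z)$, and $v_z\neq0$ for some $z\in Z$. Put
$$b=X^0_z/v_z,\qquad U=X^0-bv,\qquad \xi=U_k,\qquad \eta=U_{k'}.$$
None of these depends on $(s,t)$, and $U_z=0$. Solving (9) gives
$$X=U+\theta^{-1}S_{s,t}\,v .$$
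So $X_Z$ and $(U_Z,S_{s,t})$ determine each other, and $X-U$ is a function of them. Relation (8) becomes $\xi\perp\!\!\!\perp U_y\mid(U_Z,S_{s,t})$.

Let $T$ consist of those $(s,t)$ for which $M\in\mathcal E$ and (8) holds. We may assume it has positive measure. Take $H=1\{U_y\le q\}$ with $q$ rational, and condition on $U_Z$. By Fubini's theorem, for almost every value of $U_Z$, equation (4) holds on a subset of $T$ of full measure. Under (i), so does hypothesis (i) of Lemma 5.

Under (ii), $\xi$ is almost surely non-degenerate given $U_Z$. Moreover, given $(U_Z,\xi)$ and all the discrete errors, the linear form $b+t\eta$ is either constant or has a distribution equivalent to Lebesgue measure. Which alternative holds depends only on the coefficients of the linear forms. Averaging over the countably many values of the discrete errors leaves a distribution that is discrete or equivalent to Lebesgue measure, respectively. This verifies hypothesis (ii) of Lemma 5.

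Lemma 5, applied for each $q$, and Fubini's theorem give $\eta\perp\!\!\!\perp U_y\mid(U_Z,S_{s,t})$ for almost every $(s,t)\in T$. This is (8) for $k'$. It holds in every such plane that meets $\mathcal E$, and hence almost everywhere in $\mathcal E$.

*Case 2: $l\in\mathrm{An}(y)\setminus\mathrm{An}(Z)$.* Suppose $M^0$ satisfies (8), and take $t=0$. Since $v_Z=0$, the vector $X_Z$ does not depend on $s$. By (9), $X_k=X_k^0/\theta$ and
$$\mathrm{Cov}(X_k,X_y\mid X_Z)=s\,v_y\,\theta^{-2}\,\mathrm{Var}(X_k^0\mid X_Z).$$
As $v_y\neq0$, this is not almost surely zero unless $s=0$. So each line in this coordinate direction contains at most one member of $\mathcal E$ satisfying (8). Hence $\mathcal E$ is null.

*Case 3: $l\notin\mathrm{An}(Z\cup\{y\})$.* Then $l$ is not a collider. Nor is the edge $k\to k'$, since following the path would then show that $k'$ is an ancestor of a collider or of $y$. So $l=k$.

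Take $s=0$. The pair $(X_y,X_Z)$ does not depend on $t$, and
$$X_k=X_k^0+(t/\theta)\,v_kX^0_{k'},\qquad X_{k'}=X^0_{k'}/\theta,\qquad v_k\ne0 .$$
Let $H$ be a bounded function of $X_y$. For each $j$, the expression $E[(H-E[H\mid X_Z])X_k^j\mid X_Z]$ is a polynomial in $t/\theta$, and the map $t\mapsto t/\theta$ is injective. If (8) holds for infinitely many $t$, the coefficient of $(t/\theta)^j$ vanishes almost surely. By (M), relation (8) then holds for $k'$ at every invertible matrix on the line. On each remaining line, (8) holds for $k$ at only finitely many points. Fubini's theorem gives the claim for $k'$. ∴

In the remaining proofs there are only finitely many sets and paths to consider, so the exceptional null sets can be combined.

**Proof of Theorem 2.** For each d-connecting path, apply Lemma 6(i) to the set of regular matrices for which that path violates the conclusion. ∴

**Proof of Theorem 1.** (a) By Lemma 2, conditioning on $X_Z$ is the same as conditioning on $X_{Z^-}$ for almost every $M$. Apply Lemma 1.

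(b) Suppose a path d-connects $x\in A$ and $y\in A'$ given $Z^+$. Since $Z\subseteq Z^+\subseteq\mathrm{An}(Z)$, it also d-connects them given $Z$. Its non-colliders lie outside $Z^+$. By Lemma 3, those in $\mathrm{An}(Z)$ have almost surely atomless conditional distributions for almost every $M$. By Theorem 2, $X_x$ and $X_y$ are dependent given $X_Z$ for almost every $M$. ∴

**Proof of Theorem 3.** (a) Take every $\delta_i=\delta$. Join two members of $Z^+\setminus Z$ if they belong to a common family contained in $Z^+$. Let $F$ be a connected component, of size $f$. Let $q$ be the number of indices $i$ such that $\mathrm{Fam}(i)$ lies in $Z^+$ and meets $F$.

Since $\varphi(Z^+)\le\varphi(Z^+\setminus F)$, we have $f\le(1-\delta)q$. The incidence graph between $F$ and these $q$ families is connected, so it has at least $f+q-1$ edges. It has at most $f(\Delta+1)$ edges, and hence $q\le f\Delta+1$. As $1-\delta<2/(2\Delta+1)$,
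$$f(2\Delta+1)<2q\le2f\Delta+2 .$$
This forces $f=1$ and $q=\Delta+1$.

Thus, for each $k\in Z^+\setminus Z$, every family containing $k$ lies in $Z\cup\{k\}$. Such a $k$ cannot be a non-collider on a path that d-connects given $Z$, because it would share a family with another non-collider. So every path that d-connects given $Z$ also d-connects given $Z^+$. Theorem 1(b) and Lemma 1 now give faithfulness.

(b) Take two roots $x,y$ with one common child, and give each $\Delta-1$ further children of its own. Let $Z$ be the set of all $2\Delta-1$ children. Then
$$\varphi(Z)=2\Delta-1,\qquad\varphi(Z\cup\{x\})=\varphi(Z\cup\{y\})=\Delta+\Delta\delta,\qquad\varphi(V)=(2\Delta+1)\delta .$$
Since $\delta<\delta^*<\Delta/(\Delta+1)$, the last value is strictly the smallest, and $Z^-=V$. By Theorem 1(a), $X_x\perp\!\!\!\perp X_y\mid X_Z$ for almost every $B$, although the path through the common child d-connects $x$ and $y$. ∴

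**Proof of Theorem 4.** One direction is Theorem 1(a). For the other, Lemma 2 allows us to condition on $W=Z^-$ in place of $Z$. By Lemma 6(ii), it suffices to show that, for almost every $M$ and each $k\in L=\mathrm{An}(W)\setminus W$, the conditional distribution of $X_k$ given $X_W$ is almost surely not a point mass. For this purpose we may assume $V=\mathrm{An}(W)$.

Let $D$ index the discrete errors, and let $D'$ consist of the members of $D$ whose families meet $L$. For $R\subseteq D'$, put $F=L\cap\bigcup_{i\in R}\mathrm{Fam}(i)$. The inequality $\varphi(W\cup F)\ge\varphi(W)$ gives $|F|\ge|R|$. By Hall's marriage theorem, $M_{D'L}$ has full row rank for almost every $M$. So we can choose a vector $w$ of linear forms in $X_L$ such that $(X_W,\varepsilon_{D'},w)$ is an invertible linear function of $X$.

The distribution of $X$ is equivalent to the sum of the Lebesgue measures on the affine subspaces $\{\varepsilon_D=a\}$, where $a$ ranges over the atoms of $\varepsilon_D$. The errors indexed by $D\setminus D'$ are functions of $X_W$. Hence, given $X_W$, the distribution of $(\varepsilon_{D'},w)$ is almost surely equivalent to the product of counting measure on the atoms of $\varepsilon_{D'}$ and Lebesgue measure.

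Finally, $X_k$ is a function of $X_W$ plus a non-zero linear form in $(\varepsilon_{D'},w)$. Each discrete error has at least two atoms, so this form is not constant under that product measure. ∴

## Bibliography

Barański, K., Gutman, Y., and Śpiewak, A. (2020). A probabilistic Takens theorem. Nonlinearity, 33.

Boeken, P., Forré, P., and Mooij, J. (2024, revised 2026). Are Bayesian networks typically faithful? arXiv:2410.16004.

Bongers, S., Forré, P., Peters, J., and Mooij, J. (2021). Foundations of structural causal models with cycles and latent variables. Annals of Statistics, 49.

Forré, P., and Mooij, J. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Geiger, D., Verma, T., and Pearl, J. (1990). Identifying independence in Bayesian networks. Networks, 20.

Kaufman, R. (1968). On Hausdorff dimension of projections. Mathematika, 15.

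Koster, J. (1996). Markov properties of nonrecursive causal models. Annals of Statistics, 24.

López, J. E., and Moreira, C. G. (2015). A generalization of Marstrand's theorem for projections of cartesian products. Annales de l'Institut Henri Poincaré C, 32.

Marstrand, J. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. Proceedings of the London Mathematical Society (3), 4.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. Proc. Eleventh Conference on Uncertainty in AI.

Rényi, A. (1952). On projections of probability distributions. Acta Mathematica Academiae Scientiarum Hungaricae, 3.

Rhys, J. (1970). A selection problem of shared fixed costs and network flows. Management Science, 17.

Spirtes, P. (1993). Directed cyclic graphs, conditional independence, and non-recursive linear structural equation models. Report CMU-PHIL-35, Carnegie Mellon University.

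Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. Proc. Eleventh Conference on Uncertainty in AI.

Spirtes, P., Glymour, C., and Scheines, R. (1993). Causation, Prediction, and Search. Springer-Verlag, New York.

Wu, Y., and Verdú, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. IEEE Transactions on Information Theory, 56.
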